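# Optimal Total Complexity of Minibatch Proximal Methods. Application to Nonsmooth Linear Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods with minibatches of size $N$ need only $\mathcal O(1/(N\epsilon))$ iterations, but each iteration contains a nonsmooth subproblem. For linear prediction, this subproblem is solved through matrix–vector products with the minibatch, and we determine how many products are needed overall. For $\ell_2$-regularized Lipschitz losses and bounded features, the minimax expected squared distance to the optimum after $T$ products is $\Theta(\frac1{NT}+\frac1{T^3})$. If the tail sums of the feature spectrum are bounded by a profile $\tau$ of at most polynomial decay, the second term becomes $\tau(T)/T^3$. The bounds match without logarithmic factors. Thus, without spectral assumptions, linear speedup is possible exactly up to $N\asymp\epsilon^{-2/3}$, whereas accelerated smoothing reaches $\epsilon^{-1/2}$. The lower bound holds for all randomized algorithms on hinge-loss SVMs. The upper bound reuses one pilot minibatch to solve a proximal subproblem for every new minibatch in a constant number of passes.

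## 1 Introduction

Many learning models minimize a population risk in which each sample acts on the predictor through one linear form. Support vector machines (SVMs), quantile regression and least absolute deviations are examples. With $\ell_2$ regularization, they take the form

$$\min_{w\in\mathbb R^n}\;F(w):=\frac\sigma2\|w\|^2+\mathbb E\big[l_\xi(a_\xi^Tw)\big],\tag{1}$$

where the losses $l_\xi$ are convex and may be nonsmooth.

Pătrașcu, Păduraru and Irofti [1] study a minibatch stochastic proximal gradient method, SPG-M, for a class containing (1). They state that $\mathcal O(1/(N\epsilon))$ iterations give $\mathbb E\|w-w^*\|^2\le\epsilon$. Each proximal subproblem is solved by a dual fast gradient method. On (1), a step of that method multiplies by the $N\times n$ minibatch matrix and by its transpose. For fixed $\sigma$, their estimate of the total cost is

$$\mathcal O\Big(Nn\log\frac1\epsilon+\frac n\epsilon+N^{1/4}n\,\epsilon^{-3/4}R_d\Big),$$

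with an unspecified dual radius $R_d$. They interpret this as the single-sample cost $\mathcal O(n/\epsilon)$. If $R_d$ were a constant, that interpretation would hold for $N$ almost as large as $1/\epsilon$. We determine how large $N$ can be for the best algorithm built from such products.

**Contributions.** Let $\tau(j)$ bound the sum of the eigenvalues of $\mathbb E[a_\xi a_\xi^T]$ from the $j$-th onward. The choice $\tau\equiv1$ assumes only bounded features. We prove that the minimax risk after $T$ products satisfies

$$\mathrm{Risk}(N,T)\;\asymp\;\frac1{\sigma^2}\Big(\frac1{NT}+\frac{\tau(T)}{T^3}\Big).\tag{2}$$

$(i)$ The lower bound (Theorem 8) holds for all randomized adaptive algorithms, with the hinge loss, in dimension $\mathcal O(T)$. It also shows that a stand-alone inner solver needs $\Omega(N^{1/3})$ products to meet the tolerance prescribed in [1].

$(ii)$ The upper bound (Theorem 6) is attained by a method that discards every minibatch, except for two pilots, after a constant number of products.

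$(iii)$ For $\tau(j)=j^{-\beta}$ with any $\beta\ge0$, and large $M=1/(\sigma^2\epsilon)$, it follows that $\Theta(M/N+M^{1/(3+\beta)})$ products are necessary and sufficient. At $Nn$ operations per product, the total is $\mathcal O(nM)$ **if and only if**

$$N=\mathcal O\big(M^{(2+\beta)/(3+\beta)}\big).$$

### 1.1 Previous work

Takáč et al. [2] obtain minibatch speedups for SVMs when the spectral norm of the data is small. Wang et al. [3] show that exact minibatch proximal steps are statistically optimal for every $N$, and analyze their efficient implementation for least squares. Smoothing [4] combined with accelerated minibatch SGD is optimal for general losses accessed through single-sample proximal maps [5]. Applied to (1) with restarts, it gives $1/(NT)+1/T^2$, hence linear speedup up to $N\asymp M^{1/2}$. Recent single-pass acceleration for linear prediction [6] concerns smooth losses.

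For one fixed data matrix, removing leading singular directions is known to improve on acceleration. The closest result is due to Karmarkar, O'Carroll and Sidford [7], who solve Euclidean composite games to gap $\epsilon$ with $\mathcal O((\|A\|_F/\epsilon)^{2/3})$ products. They also treat Schatten norms, and hard-margin SVMs in [8]. Related lower bounds, up to logarithms, appear in [9, 10]. These rates correspond to the term $T^{-3}$, so that exponent by itself is not new. However, these methods visit the same samples in every product. To our knowledge, it was not known that this rate can be attained for (1) together with the statistical accuracy of $NT$ different samples.

Our algorithm draws on several existing ideas:

- statistical preconditioning [14, 15] and relative smoothness [16];
- Hessian stability of logistic functions [17];
- perceptron-based covering [18];
- added noise to permit sample reuse [19], and randomized debiasing [20].

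The main new step is Theorem 3. It confines the inner iterates to a set of small entropy, on which the pilot approximates a new minibatch with polynomially small relative error. Our lower bound uses Gaussian conditioning as in [11] and its two-sided form in [12]. See [13] for sharp lower bounds on linear systems with a residual criterion.

### 1.2 Preliminaries and notations

We write $w^*$ for the solution of (1), $P_V$ for the orthogonal projector onto $V$, and $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ for eigenvalues. Let $Q=\mathbb E[a_\xi a_\xi^T]$.

Fix $\beta\ge0$ and a nonincreasing positive sequence $\tau$ such that $\tau(1)=1$ and $j^\beta\tau(j)$ is nondecreasing. The letter $C$ denotes absolute constants. The constants $c_\beta,C_\beta$ and those in asymptotic notation may depend on $\beta$ only.

**Assumption 1.** The objective is finite, each $l_\xi:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz, $\|a_\xi\|\le1$, and $\sum_{i\ge j}\lambda_i(Q)\le\tau(j)$ for all $j\ge1$.

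An algorithm knows $\sigma,\tau,\beta$ and the losses of an infinite i.i.d. sequence of samples. It accesses the features through *products*. In a product, it chooses a set $I$ of at most $N$ samples, old or new, and obtains $A_Ix$ or $A_I^Tu$ for a vector of its choice. Here $A_I$ has rows $a_i^T$, $i\in I$. All choices may be adaptive and randomized, and other computation is not counted. Define

$$\mathrm{Risk}(N,T)=\sup_n\ \inf_{\text{algorithms with }T\text{ products}}\ \sup_{\text{Assumption 1}}\ \mathbb E\|\hat w-w^*\|^2 .$$

A *minibatch* consists of $N$ fresh samples, and $Q_I=A_I^TA_I/N$.

For $s>0$, let $l_{\xi,s}(t)=\mathbb E_Z\, l_\xi(t+sZ)$, with $Z$ standard logistic. The density of $Z$ is at most $1/4$, its logarithm is 1-Lipschitz, and $\mathbb E|Z|<2$. Since $l_\xi''$ is a nonnegative measure of mass at most 2,

$$l_\xi\le l_{\xi,s}\le l_\xi+2s,\qquad |l_{\xi,s}'|\le1,\qquad 0\le l_{\xi,s}''\le\frac1s,\qquad l_{\xi,s}''(t')\le e^{|t-t'|/s}\,l_{\xi,s}''(t).\tag{3}$$

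Put $h_s(w;I)=\frac1N\sum_{i\in I}l_{i,s}(a_i^Tw)$ and $F_s(w;I)=\frac\sigma2\|w\|^2+h_s(w;I)$. Their unsmoothed versions are $h(w;I)$ and $F(w;I)$.

We use three published results.

**(R1)** [21, Theorem 4.1]. For symmetric $d\times d$ matrices $Y_i$ and independent random signs $\varepsilon_i$,
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_iY_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2\|\sum_iY_i^2\|}\Big).$$

**(R2)** [22, Corollary 10.9]. Let $r\ge4$, let $\Omega$ be standard Gaussian with $2r$ columns, and let $V=\mathrm{range}(B\Omega)$. Except with probability $6e^{-r}$,
$$\|P_{V^\perp}B\|^2\le C\Big(\lambda_{r+1}(BB^T)+\frac1r\sum_{i>r}\lambda_i(BB^T)\Big).$$
If $2r\ge\operatorname{rank}B$, the left side vanishes almost surely.

**(R3)** [23, Proposition 9]. Let $\Psi$ be $\sigma'$-strongly convex, with $L$-Lipschitz gradient and minimizer $\tilde w$. Given $\sigma'$, $L$ and $t$ conditionally unbiased gradients of variance at most $\nu^2$, the accelerated method AC-SA started at $w^0$ returns $w$ with
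$$\mathbb E\|w-\tilde w\|^2\le C\Big(\frac{L}{\sigma't^2}\|w^0-\tilde w\|^2+\frac{\nu^2}{\sigma'^2t}\Big).$$

## 2 Stochastic Proximal Gradient with a Pilot Minibatch

Let $k$ be a power of two, sufficiently large in terms of $\beta$. It will be proportional to $T$. Until Section 3.1, assume $N\le k^2/\tau(k)$. With $\alpha=k/N$, this gives

$$\tau(k)\le k\alpha,\qquad N\le k^{2+\beta},\qquad k^{-1-\beta}\le\alpha\le k.\tag{4}$$

Set
$$\gamma=\frac1{2(1+\beta)},\quad\theta=k^{-\gamma/5},\quad\rho=5\theta,\quad q=k^{-4-\beta},\quad t_0=\lceil 6(27+8\beta)/\gamma\rceil .$$

The method takes proximal steps only along a subspace $V$. Given $w$ and a stepsize $\mu$, let $s=\alpha/(\sigma+1/\mu)$ and consider

$$\Psi(w;I)=\min_{y\in w+V}\;F_s(y;I)+\frac1{2\mu}\|y-w\|^2.\tag{5}$$

Substitute $y=c+sx$, where $c=w-\frac{\sigma\mu}{1+\sigma\mu}P_Vw$ and $x\in V$. Up to an additive constant, the objective in (5) becomes $s\Phi_I(x)$, where

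$$\Phi_I(x)=\frac1s\,h_s(c+sx;I)+\frac\alpha2\|x\|^2.$$

Derivatives of $\Phi_I$ are always taken within $V$. The constants $C_1$ and $j_0$ below are fixed in Lemma 2 and Theorem 5.

> **Stochastic Proximal Gradient with a Pilot (SPG-P)**
>
> 1. Draw a minibatch $J_0$ and a standard Gaussian $\Omega\in\mathbb R^{N\times4k}$. Set $V=\mathrm{range}(A_{J_0}^T\Omega)$.
> 2. Draw a minibatch $J$. Multiply $A_J$ by an orthonormal basis of $V$ and store the result.
> 3. Start at $0$. For $j=j_0,\dots,\log_2k$, restart AC-SA from the current point and run it for $2^j$ queries. Use $\mu=4^{j_0-j}/(2\sigma)$, $\sigma'=\sigma/2$ and $L=(1+2C_1)/\mu$. Answer a query $w$ as follows.
>    - Draw a minibatch $I$. Compute $A_Jc$, which makes $\Phi_J$ known on all of $V$.
>    - Set $x^0=\arg\min\Phi_J$. For $0\le t<t_0$, solve
>    $$\nabla\Phi_J(x^{t+1})=\nabla\Phi_J(x^t)-\tfrac1{1+\rho}\nabla\Phi_I(x^t).\tag{6}$$
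>    - Draw $\zeta\sim\mathcal N(0,q^4P_V)$ and return $\nabla F_s\big(c+s(x^{t_0}+\zeta);I\big)$.
> 4. Project the last output onto the ball $\{\|w\|\le1/\sigma\}$.

Each gradient on $I$ takes two products, and solving (6) takes no further products. A query therefore costs $2t_0+3$ products.

### 2.1 Complexity per iteration

We now show that this constant number of products solves (5) to high accuracy.

**Lemma 2.**

$(a)$ *Let $P_m$ project onto the orthogonal complement of the $m$ leading eigenvectors of $Q$. Except with probability $e^{-k}$, a minibatch satisfies $\operatorname{tr}(P_mQ_I)\le2\tau(m)+\alpha$.*

$(b)$ *Fix $N$ pairs $(b_i,b_i')$ of vectors of norm at most one. Split each pair between two groups by an independent fair coin. Let $H,H'$ be the matrices $\alpha\,\mathrm{Id}+\frac1N\sum bb^T$ of the two groups. Except with probability $4Ne^{-t^2k/2}$,*
$$\pm(H-H')\preceq t(H+H').$$

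$(c)$ *Call $I$ good if $\|P_{V^\perp}Q_IP_{V^\perp}\|\le C_1\alpha$, and bad otherwise. For a suitable absolute constant $C_1$, a fresh minibatch is bad with probability at most $q$, over $I$ and $V$.*

*Proof.* $(a)$ The variables $\|P_ma_i\|^2$ lie in $[0,1]$ and have mean at most $\tau(m)$. Since $e^x\le1+2x$ on $[0,1]$, the exponential of their sum has mean at most $e^{2N\tau(m)}$. Apply Markov's inequality, using $N\alpha=k$.

$(b)$ Restrict to the span of the vectors, which has dimension at most $2N$. The matrix $S=H+H'\succeq2\alpha\,\mathrm{Id}$ does not depend on the coins. Put $X_i=S^{-1/2}b_ib_i^TS^{-1/2}/N$, and define $X_i'$ likewise. These matrices have norm at most $1/(2k)$, and their total sum is at most $\mathrm{Id}$. Hence
$$\sum_i(X_i-X_i')^2\preceq2\sum_i(X_i^2+X_i'^2)\preceq\mathrm{Id}/k.$$
Apply (R1) to $S^{-1/2}(H-H')S^{-1/2}=\sum_i\varepsilon_i(X_i-X_i')$.

$(c)$ By $(a)$ and (4), $\sum_{i>k}\lambda_i(Q_{J_0})\le3k\alpha$, so $\lambda_{2k+1}(Q_{J_0})\le3\alpha$. Then (R2) with $r=2k$ gives $\|P_{V^\perp}Q_{J_0}P_{V^\perp}\|\le C\alpha$. Swapping paired samples of $I$ and $J_0$ preserves their joint law. Thus $(b)$ with $t=1/2$ gives $Q_I\preceq3(Q_{J_0}+\alpha\,\mathrm{Id})$. The total failure probability is at most $e^{-k}+6e^{-2k}+4Ne^{-k/8}\le q$. ∎

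A volumetric net in $V$ has too many points for a union bound in Lemma 2$(b)$. The next proof therefore first locates the iterates in a much smaller set.

**Theorem 3.** *Fix $w$, $\mu>0$ and a subspace $V$ of dimension at most $4k$. Let $I,J$ be independent minibatches, and let $x^*=\arg\min\Phi_I$. With probability at least $1-q$, iteration (6) satisfies $\|x^{t_0}-x^*\|\le q^3$.*

*Proof.* Generate $I$ and $J$ by drawing $N$ pairs of samples and splitting each pair by a fair coin. The objects
$$\bar\Phi=\Phi_I+\Phi_J,\qquad\bar Q=P_V(Q_I+Q_J)P_V$$
depend only on the pairs. Put $\Delta=\nabla\Phi_I-\nabla\Phi_J$. By (3), $\Delta$ is 1-Lipschitz and has norm at most 2. Let $m=\lceil k^{1-\gamma}\rceil$ and $R=k^{1/4}\log k$.

**Gradient differences are small outside $2m$ directions.** By Lemma 2$(a)$, except with probability $2e^{-k}$, the pairs satisfy
$$\operatorname{tr}\big(P_m(Q_I+Q_J)\big)\le4\tau(m)+2\alpha.$$
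Condition on such pairs from now on. The regularity of $\tau$ and (4) give $\tau(m)/m\le(k/m)^{1+\beta}\alpha\le\sqrt k\,\alpha$. Compression to $V$ does not increase eigenvalues, so $\lambda_{2m+1}(\bar Q)\le6\sqrt k\,\alpha$.

Let $\Pi$ project, within $V$, onto the complement of the $2m$ leading eigenvectors of $\bar Q$. Take $\Pi=0$ if $\dim V\le2m$. For fixed $x$ and a unit vector $z\in\mathrm{range}\,\Pi$, the quantity $\langle z,\Delta(x)\rangle$ is a sum of independent random signs with fixed coefficients. The squares of these coefficients sum to at most
$$\frac2Nz^T\bar Qz\le\frac{12\alpha^2}{\sqrt k}.$$
By Hoeffding's inequality, this quantity exceeds $\alpha R/4$ with probability at most $\exp(-k\log^2k/384)$.

Take an $\alpha/2$-net of $\mathcal B=\{x\in V:\|x\|\le3/\alpha\}$ and a $1/2$-net of the unit sphere of $\mathrm{range}\,\Pi$. By (4), each has $e^{\mathcal O(k\log k)}$ points. A union bound shows that, except with probability $q/3$, we have $\|\Pi\Delta\|\le\alpha R/2$ on the first net. Since $\Delta$ is 1-Lipschitz,

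$$\Delta(x)\in\mathcal E:=\{e\in V:\|e\|\le2,\ \|\Pi e\|\le\alpha R\}\qquad\text{for all }x\in\mathcal B.\tag{7}$$

**Location of the iterates.** Define $\mathcal X=\{x\in V:\nabla\bar\Phi(x)\in3\mathcal E\}$. This set depends only on the pairs.

Suppose that (7) holds and that $\nabla\Phi_J(x)\in\mathcal E$. Then $\alpha\|x\|\le3$, so $\Delta(x)\in\mathcal E$. Since $\nabla\bar\Phi=2\nabla\Phi_J+\Delta$, it follows that $x\in\mathcal X$. Now (6) can be written as
$$\nabla\Phi_J(x^{t+1})=\frac\rho{1+\rho}\nabla\Phi_J(x^t)-\frac1{1+\rho}\Delta(x^t).$$
The set $\mathcal E$ is convex and symmetric, and $\nabla\Phi_J(x^0)=0$. By induction, $\nabla\Phi_J(x^t)\in\mathcal E$ and $x^t\in\mathcal X$ for every $t$. Also $\|x^*\|\le1/\alpha$ and $\nabla\Phi_J(x^*)=-\Delta(x^*)$, so $x^*\in\mathcal X$.

**A small net.** Take an $\alpha$-net of the radius-6 ball in $\ker\Pi\subset V$. It has $e^{\mathcal O(m\log k)}$ points, and every element of $3\mathcal E$ is within $4\alpha R$ of it. The map $\nabla\bar\Phi$ is a bijection of $V$ with $1/(2\alpha)$-Lipschitz inverse. Therefore $\mathcal X$ lies within $2R$ of the preimage of this net, which has diameter at most $6/\alpha$.

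Place grids of mesh one on all segments joining points of that preimage. This gives a set $\mathcal C$ of size $e^{\mathcal O(m\log k)}$. Every point $x$ on a segment with endpoints in $\mathcal X$ is within $3R$ of some $x'\in\mathcal C$.

While one of the $2N$ samples has $|a_i^T(x-x')|>\theta$, add $\pm\theta P_Va_i$ to $x'$, using the sign of $a_i^T(x-x')$. Each step decreases $\|x-x'\|^2$ by at least $\theta^2$. After at most $9R^2/\theta^2$ steps,

$$|a_i^T(x-x')|\le\theta\qquad\text{for all }i\in I\cup J.\tag{8}$$

All possible final points $x'$ lie in a set $\mathcal N$, determined by the pairs, with $|\mathcal N|\le|\mathcal C|(4N+1)^{9R^2/\theta^2}$. Since $\gamma\le1/2$ and $\theta^2k=k^{1-2\gamma/5}$,
$$\log|\mathcal N|=\mathcal O\big(k^{1-\gamma}\log k+k^{1/2+2\gamma/5}\log^3k\big)=o(\theta^2k).$$

**Comparison of the Hessians.** At each $x'\in\mathcal N$, apply Lemma 2$(b)$ with $t=\theta$ to the vectors
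$$\sqrt{s\,l_{i,s}''\big(a_i^T(c+sx')\big)}\;P_Va_i.$$
Except with probability $q/3$, the Hessians of $\Phi_I$ and $\Phi_J$ agree within a factor $(1+\theta)/(1-\theta)$ on all of $\mathcal N$. By (3) and (8), moving from $x'$ to $x$ changes each Hessian by a factor at most $e^\theta$. For large $k$, we obtain

$$(1-\rho)\nabla^2\Phi_J\preceq\nabla^2\Phi_I\preceq(1+\rho)\nabla^2\Phi_J\tag{9}$$

on every segment with endpoints in $\mathcal X$.

**Contraction.** Let $D(y,x)=\Phi_J(y)-\Phi_J(x)-\langle\nabla\Phi_J(x),y-x\rangle$. Using (9), then (6) and the three-point identity,

$$\begin{aligned}0&\le\Phi_I(x^{t+1})-\Phi_I(x^*)\\&\le\langle\nabla\Phi_I(x^t),x^{t+1}-x^*\rangle+(1+\rho)D(x^{t+1},x^t)-(1-\rho)D(x^*,x^t)\\&=2\rho D(x^*,x^t)-(1+\rho)D(x^*,x^{t+1}).\end{aligned}$$

Strong convexity gives $D(x^*,x^0)\le\|\Delta(x^*)\|^2/\alpha\le4/\alpha$. Thus $\|x^t-x^*\|^2\le8(2\rho)^t/\alpha^2$. For large $k$ we have $2\rho\le k^{-\gamma/6}$, so this bound is at most $q^6$ at $t=t_0$. The failure probabilities sum to at most $q$. ∎

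## 3 Iteration complexity in expectation

We first show that the envelope (5) is smooth and has small variance and bias. Fix $V$, and put $p=\mathbb P(I\text{ is bad}\mid V)$.

Subdifferentiation commutes with expectation for our Lipschitz convex losses. Hence there are subgradients $g_\xi$ of $w\mapsto l_\xi(a_\xi^Tw)$ at $w^*$ with $\|g_\xi\|\le1$ and $\sigma w^*+\mathbb Eg_\xi=0$. In particular, $\|w^*\|\le1/\sigma$. The vector $g_I=\sigma w^*+\frac1N\sum_{i\in I}g_i$ satisfies

$$\mathbb Eg_I=0,\qquad\mathbb E\|g_I\|^2\le1/N.\tag{10}$$

For the analysis only, define
$$F_s^\circ(y;I)=\begin{cases}F_s(y;I),&I\text{ good},\\ F(w^*;I)+\langle g_I,y-w^*\rangle+\frac\sigma2\|y-w^*\|^2,&I\text{ bad}.\end{cases}$$
Let $\Psi^\circ(w;I)$ and $y_I(w)$ be the value and the minimizer of (5) with $F_s^\circ$ in place of $F_s$. Put $\Psi^\circ(w)=\mathbb E_I\Psi^\circ(w;I)$.

**Lemma 4.** *Let $\mu\le1/(2\sigma)$ and $L=(1+2C_1)/\mu$.*

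$(a)$ *The function $\Psi^\circ(\cdot;I)$ is $\sigma/2$-strongly convex. Its gradient equals $\nabla F_s^\circ(y_I(w);I)$ and is $L$-Lipschitz.*

$(b)$ *For every $w$, $\ \mathbb E_I\|\nabla\Psi^\circ(w;I)-\nabla\Psi^\circ(w)\|^2\le C(1/N+p)$.*

$(c)$ *The minimizer $\tilde w$ of $\Psi^\circ$ satisfies $\|\tilde w-w^*\|^2\le12\alpha\mu/\sigma$.*

*Proof.* $(a)$ The quadratic form $\frac\sigma2\|w+v\|^2+\frac1{2\mu}\|v\|^2-\frac\sigma4\|w\|^2$ is nonnegative, hence jointly convex. Adding the convex loss term and minimizing over $v\in V$ proves strong convexity.

Along $V^\perp$, the curvature of $F_s^\circ(\cdot;I)$ is at most $\sigma+C_1\alpha/s\le L$. The point $y=y_I(w)$ satisfies $P_V\nabla F_s^\circ(y;I)=(w-y)/\mu$. Using $y+P_{V^\perp}d$ as a candidate in the problem at $w+d$ gives
$$\Psi^\circ(w+d;I)\le\Psi^\circ(w;I)+\langle\nabla F_s^\circ(y;I),d\rangle+\frac L2\|d\|^2.$$
Together with convexity, this proves the remaining assertions.

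$(b)$ Let $F_s=\mathbb E_IF_s(\cdot;I)$, and let $\bar y$ solve (5) with $F_s$ in place of $F_s(\cdot;I)$. The vector $e=\nabla F_s^\circ(\bar y;I)-\nabla F_s(\bar y)$ satisfies $\mathbb E_I\|e\|^2\le1/N+4p$.

At $w'=w+\mu P_Ve$, the optimality condition gives $y_I(w')=\bar y$. Hence $\nabla\Psi^\circ(w';I)=\nabla F_s(\bar y)+e$. By $(a)$,
$$\|\nabla\Psi^\circ(w;I)-\nabla F_s(\bar y)\|\le(1+L\mu)\|e\|.$$
The vector $\nabla F_s(\bar y)$ does not depend on $I$, so the variance bound follows.

$(c)$ For both good and bad minibatches,
$$F_s^\circ(y;I)\ge F(w^*;I)+\langle g_I,y-w^*\rangle+\frac\sigma2\|y-w^*\|^2.$$
Write $y=w+v$ and $d=w-w^*$. We have
$$\langle g_I,v\rangle+\frac{\|v\|^2}{4\mu}\ge-\mu\|g_I\|^2,\qquad\frac\sigma2\|d+v\|^2+\frac{\|v\|^2}{4\mu}\ge\frac\sigma4\|d\|^2.$$
Minimize over $v$ and take expectations using (10). This gives
$$\Psi^\circ(w)\ge F(w^*)+\frac\sigma4\|w-w^*\|^2-\frac\mu N.$$
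On the other hand, $\Psi^\circ(\tilde w)\le\Psi^\circ(w^*)\le F(w^*)+2s$ by (3). The claim follows from $s\le\alpha\mu$ and $1/N\le\alpha$. ∎

Theorem 3 requires the query point to be independent of $J$, although SPG-P reuses $J$ at every query. The noise $\zeta$ lets us couple the method to a run that has this independence.

**Theorem 5.** *Let Assumption 1 and (4) hold. For a suitable $j_0$ depending only on $\beta$, the output of SPG-P satisfies*
$$\mathbb E\|\hat w-w^*\|^2\le\frac{C_\beta}{\sigma^2Nk}.$$

*Proof.* **An ideal run.** Consider the same outer scheme with a different oracle. At a query $w$, draw $I$ and $\zeta$ as before, together with an independent Bernoulli variable $\chi$ of mean $q$. Set $G=\nabla F_s^\circ(y_I(w)+s\zeta;I)$ and return
$$G+\frac\chi q\big(\nabla\Psi^\circ(w;I)-G\big).$$
This run does not use $J$, and its oracle is unbiased for $\nabla\Psi^\circ(w)$. By (3) and (4),
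$$\|G-\nabla\Psi^\circ(w;I)\|\le(1+\sigma s)\|\zeta\|\le2k\|\zeta\|.$$
The variance added to that of Lemma 4$(b)$ is therefore at most $16k^3q^3\le16/N$. Conditionally on $V$, we may apply (R3) with $\nu^2=C(1/N+p)$.

Let $e_j$ be the conditional expected squared distance to $w^*$ after stage $j$. Then $e_{j_0-1}\le\sigma^{-2}$. Combining (R3), Lemma 4$(c)$ and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ gives
$$e_j\le C4^{-j_0}e_{j-1}+\frac C{\sigma^2}\big(\alpha4^{j_0-j}+\nu^22^{-j}\big).$$
Choose $j_0$ so that $C4^{-j_0}\le2^{-3-\beta}$. Summing the geometric series yields
$$e_{\log_2k}\le\frac{C_\beta}{\sigma^2}\Big(k^{-3-\beta}+\frac\alpha{k^2}+\frac{\nu^2}k\Big).$$
By Lemma 2$(c)$, $\mathbb Ep\le q\le1/N$. By (4), the expectation of the last display over $V$ is at most $C_\beta/(\sigma^2Nk)$. The final projection does not increase the error.

**Coupling.** Run SPG-P and the ideal method with the same $V$ and the same fresh minibatches. While their queries agree and $I$ is good, couple their noisy inner points maximally, conditionally on the past, $I$ and $J$. These points have laws $\mathcal N(x^{t_0},q^4P_V)$ and $\mathcal N(x^*,q^4P_V)$. Their total variation distance is at most $\|x^{t_0}-x^*\|/q^2$.

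The conditional law of each ideal step does not involve $J$. Thus $V$ and the current ideal query are jointly independent of the current pair $(I,J)$.

The runs can first differ at a given query only if $I$ is bad, or $\chi=1$, or Theorem 3 fails at the ideal query, or the coupling fails although $\|x^{t_0}-x^*\|\le q^3$. Each event has probability at most $q$. There are fewer than $2k$ queries, so the outputs differ with probability at most $8kq\le8/(Nk)$. The squared error of the projected output is always at most $4/\sigma^2$, which proves the theorem. ∎

### 3.1 Total complexity

**Theorem 6.** *For all $N,T\ge1$,*
$$\mathrm{Risk}(N,T)\le\frac{C_\beta}{\sigma^2}\Big(\frac1{NT}+\frac{\tau(T)}{T^3}\Big).$$

*Proof.* If $T$ is below a constant depending on $\beta$, output $0$ and use $\tau(T)\ge T^{-\beta}$.

Otherwise, note that SPG-P makes at most $8k+2k(2t_0+3)$ products. Choose the largest power of two $k$ for which this is at most $T$. Use minibatches of size $N'=\min\{N,\lfloor k^2/\tau(k)\rfloor\}$. Then Theorem 5 applies, and
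$$\frac1{N'k}\le\frac1{Nk}+\frac{2\tau(k)}{k^3}.$$
Conclude using $k\ge c_\beta T$ and $\tau(k)\le(T/k)^\beta\tau(T)$. ∎

Since $\dim V\le\min\{N,4k\}$, all operations on vectors of $\mathbb R^n$, including those involving the basis of $V$, cost $\mathcal O(NTn)$ in total. The remaining work consists of scalar loss evaluations and the convex problems (6) on the stored $N\times\dim V$ matrix. Its cost does not depend on $n$.

## 4 Lower bounds

Auxiliary symbols in this section are independent of those in Sections 2 and 3.

### 4.1 Finding a Gaussian null vector

A lower bound on distance requires showing that no algorithm can even correlate well with a hidden direction.

**Lemma 7.** *Let $G\in\mathbb R^{K\times(K+1)}$ be standard Gaussian, and let the unit vector $v$ span its kernel. Suppose a randomized algorithm makes $T\le K$ adaptive products with $G$ or $G^T$ and returns a unit vector $\hat v$. Then*
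$$\mathbb E\langle\hat v,v\rangle^2\le\frac{T+1}{K+1-T}.$$

*Proof.* Fix the random seed. After $t$ products, let $X$ and $U$ be the spans of the right and left queries. Conditionally on the transcript, $P_{U^\perp}GP_{X^\perp}$ is a standard Gaussian map from $X^\perp$ to $U^\perp$, and the rest of $G$ is known. This follows by induction: in bases determined by the past, a new query reveals at most one row or column of the remaining Gaussian block.

We claim that every unit vector $p\perp X$ determined by the transcript satisfies

$$\mathbb E\big[\langle p,v\rangle^2\mid\text{transcript}\big]\le\frac1{K+1-t}.\tag{11}$$

This is trivial for $t=K$. Otherwise, define
$$R=(X+G^TU+\mathbb Rp)^\perp,\qquad m=\dim R\ge K-t,\qquad S=(R+\mathbb Rp)^\perp.$$
Condition also on the restriction of $G$ to $S$, and let $Y=(GS)^\perp$.

There are two degenerate cases. If $G$ is not injective on $S$, then $v\in S$ and $\langle p,v\rangle=0$. If $Y\cap U$ contains some $y\ne0$, then $G^Ty$ is orthogonal to both $S$ and $R$. Since $G$ has full row rank, $G^Ty$ is a nonzero multiple of $p$, and again $\langle p,v\rangle=0$.

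In the remaining case, $\dim Y=m$ and $\Gamma=P_YP_{U^\perp}|_Y$ is positive definite. Let $r_1,\dots,r_m$ be an orthonormal basis of $R$. The vectors $Gr_i$ are independent standard Gaussians in $U^\perp$. The vector $Gp$ is another independent one, plus a known shift. Thus
$$W=\Gamma^{-1/2}P_Y[Gr_1,\dots,Gr_m]$$
is an $m\times m$ standard Gaussian matrix. Moreover, $\Gamma^{-1/2}P_YGp=g+c$, where $c$ is fixed and $g$ is standard Gaussian and independent of $W$.

Let $v_R$ be the coordinate vector of $P_Rv$. Projecting $Gv=0$ onto $Y$ gives $Wv_R+\langle p,v\rangle(g+c)=0$. Since $\|v\|=1$,
$$\langle p,v\rangle^2\le\frac1{1+\|W^{-1}(g+c)\|^2}.$$
By rotational invariance, $\|W^{-1}(g+c)\|$ has the law of $\|g+c\|\,\|W^{-1}e_1\|$. The norm $\|g+c\|$ stochastically dominates $\|g\|$, so the mean of the right side is largest at $c=0$. At $c=0$, the right side is the squared last coordinate of the unit null vector of $[W\ g]$. Its mean is $1/(m+1)$ by symmetry. This proves (11).

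Finally, append $\hat v$ as one more right query, and orthonormalize the right queries in order. This gives at most $T+1$ vectors $p_i$, each covered by (11), and $\langle\hat v,v\rangle^2\le\sum_i\langle p_i,v\rangle^2$. ∎

### 4.2 Hard support vector machines

All instances below use the loss
$$l(t)=\max\{0,\kappa-t\},\qquad\kappa=\frac1{8\sigma},$$
with the labels absorbed into the features. For $\sigma=1/8$ this is the usual hinge loss. Other values of $\sigma$ are rescalings of that case.

**Theorem 8.** *For all $N,T\ge1$, even when the loss is restricted to $l$,*
$$\mathrm{Risk}(N,T)\ge\frac{c_\beta}{\sigma^2}\Big(\frac1{NT}+\frac{\tau(T)}{T^3}\Big).$$

*Proof.* It suffices to prove each term separately. We begin with the second.

**The instance.** Put
$$K=100T,\qquad\eta=\frac{\sqrt{\tau(K+2)}}8,\qquad b=\frac\eta{20K}.$$
Draw $G$ and $v$ as in Lemma 7. A sample is a uniform point $z$ on the unit sphere of $\mathbb R^K$, with feature vector
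$$a_z=\Big(\frac12,\ be_1+\frac\eta{\sqrt K}G^Tz\Big)\in\mathbb R\times\mathbb R^{K+1}.$$
Let $y=(GG^T)^{-1}Ge_1$, so that $G^Ty=e_1-v_1v$. Consider the event
$$\mathcal G=\Big\{\|G\|\le3\sqrt K,\quad|v_1|\ge\frac1{10\sqrt K},\quad\|y\|\le10\Big\}.$$

The first condition fails with probability less than $0.01$, by the Gaussian operator norm bound. The density of a coordinate on the unit sphere of $\mathbb R^{K+1}$ is at most $\sqrt{(K+1)/(2\pi)}$, so the second fails with probability less than $0.09$.

For the third, write $G=[g\ W]$, with $g$ its first column. The Sherman–Morrison formula gives
$$\|y\|=\frac{\|(WW^T)^{-1}g\|}{1+\|W^{-1}g\|^2}\le\frac{\|W^{-1}\|}{\|W^{-1}g\|}\le\frac1{|\langle g,p\rangle|},$$
where $p$ is a leading right singular vector of $W^{-1}$. The variable $\langle g,p\rangle$ is standard normal, so the third condition fails with probability less than $0.08$. Hence $\mathbb P(\mathcal G)\ge3/4$.

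On $\mathcal G$, the second component of $a_z$ has norm at most $4\eta\le1/2$. Thus $\|a_z\|\le1$ and $\sum_{i\ge2}\lambda_i(Q)\le16\eta^2\le\tau(K+2)$. The dimension is $K+2$, so Assumption 1 holds.

**Its solution.** We claim that, on $\mathcal G$,
$$w^*=\frac{\bar u}\sigma\Big(\frac12,\ bv_1v\Big),\qquad\bar u=\frac1{2+8b^2v_1^2}\in\Big[\frac13,\frac12\Big].$$
Since $Gv=0$, this point satisfies $a_z^Tw^*=\kappa$ for every $z$. It is therefore optimal if there are multipliers $u(z)\in[0,1]$ with $\mathbb E[u(z)a_z]=\sigma w^*$.

Let $c_K=\mathbb E|z_1|\ge1/(2\sqrt K)$, and take
$$u(z)=\bar u\big(1-\omega\operatorname{sign}\langle y,z\rangle\big),\qquad\omega=\frac{b\sqrt K\,\|y\|}{\eta\,c_K}\le1.$$
Then $u(z)\in[0,1]$, $\mathbb Eu(z)=\bar u$, and $\mathbb E[u(z)z]=-\bar ub\sqrt K\,y/\eta$. Consequently,
$$\mathbb E[u(z)a_z]=\bar u\Big(\frac12,\ be_1-bG^Ty\Big)=\sigma w^*.$$
The second component of $w^*$ is thus parallel to $v$, with norm at least
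$$\delta:=\frac b{30\sigma\sqrt K}=\frac{\sqrt{\tau(K+2)}}{4800\,\sigma K^{3/2}}.$$

**Reduction to Lemma 7.** Include all sample points $z_i$ in the random seed of the algorithm. A product with $A_I$ or $A_I^T$, for any $I$, can then be simulated by one product with $G$ or $G^T$.

Let $\hat v$ be the normalized second component of $\hat w$, chosen arbitrarily if that component vanishes. On $\mathcal G$, the inequality $\|\hat w-w^*\|\le\delta/2$ implies $\langle\hat v,v\rangle^2\ge3/4$. By Lemma 7 and Markov's inequality, the latter event has probability at most
$$\frac43\cdot\frac{T+1}{99T+1}<\frac14.$$
So, with probability at least $1/2$, the event $\mathcal G$ holds and the error exceeds $\delta/2$. For some fixed admissible $G$, it follows that $\mathbb E\|\hat w-w^*\|^2\ge\delta^2/8$. Since $\tau(K+2)\ge102^{-\beta}\tau(T)$, this gives the second term.

**The statistical term.** This is the standard two-point argument. Take $n=1$ and $a\in\{-1,1\}$ with mean $\pm\vartheta$, where $\vartheta=1/(8\sqrt{NT})$. The two solutions are $\pm\vartheta/\sigma\in[-\kappa,\kappa]$.

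The losses carry no information, and the algorithm touches at most $NT$ samples. The Kullback–Leibler divergence between the two transcript laws is therefore at most $3\vartheta^2NT=3/64$. By Pinsker's inequality, their total variation distance is below $1/2$. Under one of the two laws, the error is at least $\vartheta/\sigma$ with probability at least $1/4$. The risk is thus at least $1/(256\sigma^2NT)$. ∎

Theorems 6 and 8 together prove (2).

**Remark 9.** Theorem 8 also limits the cost of a single SPG-M iteration. Suppose an inner solver uses $t\ge1$ products with one minibatch. Suppose also that, for all features of norm at most one and all 1-Lipschitz convex losses, it approximates
$$z_I=\arg\min_z\;h(z;I)+\frac1{2\mu}\|z\|^2$$
with mean squared error at most $\delta^2$. Regard it as an algorithm for (1) with $\sigma=1/\mu$ and $\tau\equiv1$. Strong convexity and (10) give $\mathbb E\|z_I-w^*\|^2\le\mu^2/N$. Hence
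$$c_0\,\mu^2/t^3\le2\delta^2+2\mu^2/N.$$
For the tolerance $\delta=\mu^{3/2}/\sqrt N$ of [1] and $\mu\le1$, this forces $t=\Omega(N^{1/3})$. SPG-P avoids this cost by smoothing the subproblem, restricting it to a subspace, and carrying the pilot from one minibatch to the next.

## 5 Conclusion

For regularized linear prediction with Lipschitz losses, (2) gives the optimal tradeoff between minibatch size and the number of data products, for every spectral profile of at most polynomial decay. Without spectral assumptions, the total cost $\mathcal O(n/\epsilon)$ discussed in [1] is attainable in this model up to $N\asymp\epsilon^{-2/3}$ and no further.

The constants in SPG-P are large, and we make no claim about its practical speed. It remains open whether (2) persists when Lipschitz continuity is replaced by the weaker condition of [1], which bounds subgradients only at the optimum.
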